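# CoT-Query: Query Cost Governs the Per-Instance Chain-of-Thought Budget of Constant-Precision Transformers amid Distractors

Claude

*Autonomous unpublished manuscript*

## Abstract

How many chain-of-thought (CoT) tokens does a Transformer need on a given instance? We answer this up to constant factors for two kinds of constant-depth Transformers: constant-precision softmax models of any polynomial width, and hard-attention models with subpolynomial states. An instance is any bounded-degree labelled graph connected to a few given roots. It is listed in the prompt under random names, among polynomially many small irrelevant graphs drawn independently of the instance, the task and the model.

We prove that the first $t$ tokens of such a model can be reproduced, up to vanishing statistical error, by an algorithm that walks the instance from its roots and makes $O(t)$ adjacency queries. One algorithm serves all instances. Conversely, on instances of subpolynomial size, a two-layer hard-attention model runs any such algorithm at one token per query. In this setting, **per-instance CoT budgets are per-instance query costs, for every task**.

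Three consequences follow in the same setting. First, $s$-$t$ connectivity needs $\Omega(\mathrm{dist}(s,t))$ tokens on every YES instance. Second, for models that never err, the least budget on an instance is proportional to its smallest witness, which can be exponential in its serial depth. Third, for each task and distribution there is a two-layer model that any never-erring rival of these kinds beats by a factor $a$ on only an $O(1/a)+o(1)$ fraction of instances. The rate $1/a$ is optimal.

## 1 Introduction

Expressiveness results for CoT give one budget for each input length (Li et al., 2024; Merrill & Sabharwal, 2024). In practice, questions of equal length need very different amounts of reasoning, and each seems to have its own token requirement (Lee et al., 2025). The CoT-Depth paper (Anonymous, 2027) proposes that this requirement is the instance's *serial depth*, the depth of its shallowest derivation in a chosen rule system.

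Its lower bound covers one family, pointer chasing, and models whose attention heads are exact-match lookups. It leaves open soft attention, argmax attention, positional addressing and other tasks. The difficulty is that a general Transformer is not a lookup machine. One forward pass processes the whole prompt, and one token may be a hash of all of it. Nothing in the architecture ties the number of tokens to the number of facts used.

**Tokens are queries.** We show that irrelevant context creates this tie. Surround an instance with small distractor graphs, so that every local pattern occurs many times. A constant-depth model that cannot count exactly then makes use of only a constant number of relevant facts per token, amortized over its CoT. Moreover, it reaches those facts by following edges from the roots. Polynomial width and full prompt-to-prompt attention affect only the constants.

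**Our contributions.** The results concern the counting-free models of Definition 3.3 and the length-$n$ prompts of Definition 3.2. Lower bounds hold for instances of size at most $n^\gamma$, where $\gamma>0$ depends on the model's depth and size exponent. Upper bounds hold for instances of size $n^{o(1)}$.

- **An instance-by-instance equivalence between CoT and query algorithms** (Theorems 3.5 and 3.6). The simulation has constant overhead and reproduces the whole distribution of the CoT. It assumes nothing about the task.
- **The pointwise optimal budget.** Distance is a floor on every YES instance of connectivity (Corollary 4.1). For never-erring models the optimum is witness size, which depends on no rule system and can be exponential in serial depth (Corollaries 4.2 and 4.3).
- **The best budget a single model can attain** (Theorem 4.4). For some tasks, no model is near the pointwise optimum on all instances. Relative to any distribution, however, there is an essentially unique best budget, and it does not depend on the architecture.

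## 2 Related Work

**Lower bounds for CoT.** The closest exact characterization is due to Barceló et al. (2025), who identify the worst-case CoT length of *one-layer* hard-attention decoders with decision-tree rank. Amiri et al. (2025) prove worst-case bounds for multi-layer hard attention by random restrictions. Tomlinson et al. (2026) prove bounds in a bounded-bandwidth abstraction. Chen et al. (2024) treat narrow multi-layer softmax decoders without CoT. Anonymous (2027) extracts a query protocol directly from its architectural restrictions. We obtain one for models that have no such restrictions built in.

**Locality of small-depth circuits.** Ajtai (1989), Beame et al. (1998) and Rossman (2014) show that a single small-depth circuit cannot follow long paths. Anderson et al. (2012) show that isomorphism-invariant $\mathrm{AC}^0$ queries have polylogarithmic locality radius. We need constant radius, and a bound that adds up over a polynomially long adaptive sequence of circuits.

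Our proof borrows three ideas. Reducing fan-in and studying a planted pattern comes from Rossman (2008). Growing one partial decision tree for many gates comes from Håstad (2014). The final random embedding is the argument used to make property testers canonical (Goldreich & Ron, 2011).

**Instance optimality.** Grossman et al. (2020) study instance optimality for decision trees. The variational step in Theorem 4.4 adapts the competitive optimality of logarithmic investment (Bell & Cover, 1980), and is related to stable committees (Jiang et al., 2020). What is new there is the comparison with Transformers of any constant depth and polynomial width.

## 3 Theoretical Framework: Query Cost and CoT Complexity

**Setting.** Fix a finite set $\Sigma$ of edge types and a number $h$ of roots. The prompt length $n$ is large, and models may depend on $n$.

### 3.1 Formalization: Instances, Prompts and Models

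**Definition 3.1 (Instances and explorers).** A *structure* is a set of facts $(u,\sigma,v)$ with $\sigma\in\Sigma$. For each $\sigma$, every element is the tail of at most one $\sigma$-fact and the head of at most one. The *record* of $u$ is the set of facts containing $u$, so it has at most $\Delta=2|\Sigma|$ facts.

An *instance* $x$ is a structure with roots $1,\dots,h$ in which every element is connected to a root, ignoring directions. We write $|x|$ for its number of elements. A *task* assigns an answer from a fixed finite set to each instance in some set of *legal* instances, invariantly under isomorphism.

An *explorer* may query a root, or any element that appeared in an earlier response, and receives that element's record. It knows elements only by their order of discovery. Its computation is unrestricted.

Bounded-degree graphs fit this definition: the type of an edge is its pair of port numbers, and vertex labels are self-loops.

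**Definition 3.2 (Presentation).** Let $m=\lceil\log\log n\rceil$. For each structure on $[m]$, take $\lceil n^{0.9}\rceil$ disjoint copies, called *cells*. Keep each cell independently with probability $1/2$. The kept cells are the *distractors*.

The roots receive the names $1,\dots,h$. All other elements of $x$ and of the kept cells receive distinct, uniformly random other names in $[n]$. Position $u$ of the prompt holds the record of the name $u$, written as its successor and predecessor of each type, with $0$ for none.

There are $n^{o(1)}$ structures on $[m]$, so the cells fit. The facts of $x$ appear verbatim, and no distractor is connected to them.

**Definition 3.3 (Counting-free models).** Fix constants $c,D$ and a function $\beta(n)=n^{o(1)}$. A model is *counting-free* with these parameters if its vocabulary has size at most $n^c$ and the following holds. For each value of its random seed and each string $\tau$ of at most $n$ generated tokens, a circuit $C_\tau$ computes the next token from the prompt bits. The circuit has depth at most $D$ and at most $n^c$ nodes. Its gates are AND and OR of any fan-in, and arbitrary Boolean gates of fan-in at most $\beta(n)$.

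The random variable $T_M(x)$ is the number of tokens that $M$ emits on a random presentation of $x$, up to and including its answer. It is $\infty$ if $M$ gives no answer. A model or explorer is *sound* if it never answers a legal instance wrongly.

**Proposition 3.4 (Models covered).** *The following constant-depth Transformers are counting-free, under greedy or sampled decoding.*

1. *Constant-precision softmax Transformers of polynomial width, in the rounded arithmetic of Li et al. (2024).*
2. *Unique-hard-attention Transformers with $n^{o(1)}$ heads and $n^{o(1)}$-bit states. Scores, positional encodings, feed-forward maps and masks are arbitrary.*

*Proof.* In case 1, Li et al. (2024) show that a forward pass has polynomial-size, constant-depth AND/OR/NOT circuits.

In case 2 we argue as in Hao et al. (2022). Comparing two scores is one gate on three states. Selecting the best position and copying its state takes ANDs and ORs. Each output bit of a feed-forward map is one gate of fan-in $n^{o(1)}$.

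For sampling, put Gumbel noise in the seed and take the largest perturbed logit. For fixed noise, this is again a constant-depth computation. ∎

### 3.2 Sufficiency: One Token per Query

**Theorem 3.5 (Sufficiency).** *Let $E$ be a deterministic explorer for instances of size $n^{o(1)}$. There is a two-layer causal hard-attention Transformer, of the second kind above, with the following property. Whenever $E$ answers $x$ after $q$ queries, the Transformer gives the same answer within $q+1$ tokens, on every presentation of $x$.*

*Proof.* We may assume that $E$ repeats no query, so it makes $n^{o(1)}$ queries. Each CoT token is a record. Head $i$ of the first layer copies the $i$-th generated token, if there is one. The feed-forward map replays $E$ on these records, and obtains either the answer or the name $u$ to query next. In the latter case, the second layer attends to position $u$ and outputs its record. ∎

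Randomized explorers are handled by placing their coins in the seed.

### 3.3 Necessity: A Constant Number of Queries per Token

**Theorem 3.6 (Necessity).** *There are constants $C\ge1$ and $\gamma>0$, depending only on $c,D,\Sigma,h$, such that the following holds for large $n$. For every counting-free model $M$ there is a randomized explorer $E$ that writes tokens and, on every instance $x$ with $|x|\le n^\gamma$, satisfies:*

- ***(i) Cost.*** *For every $t$, it makes at most $Ct$ queries before writing its $t$-th token.*
- ***(ii) Fidelity.*** *Its token sequence is within total variation distance $O(n^{-\gamma})$ of the sequence that $M$ emits on a random presentation of $x$.*
- ***(iii) No new errors.*** *Every sequence it can write is emitted by $M$ on some presentation of $x$, with some seed.*

*Proof sketch (full proof in Appendix A).* Because the distractors contain every small structure many times, a given gate is unlikely to notice one more copy. Call it a *hit* when a gate does notice a small detached structure on the names reserved for the instance. Each hit has conditional probability $O(n^{-1/2})$, while $t$ tokens carry only $O(t\log n)$ bits. Clusters of hits are therefore scarce.

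The explorer goes through the circuit level by level and queries around each cluster. A gate with no remaining cluster depends on a bounded number of bounded balls. In particular, a bounded number of further queries determines the next token.

The queries made for a level must not feed back into lower levels, since the explored set would then grow by a constant factor at every token. We keep a separate query set for each level, and this makes the total linear.

**Summary: the two bounds meet on every instance.** For instances of size $n^{o(1)}$, counting-free models and randomized explorers achieve the same per-instance tradeoffs between cost and accuracy. The losses are a constant factor in cost and $o(1)$ in probability.

### 3.4 Boundary of the Regime

We use one result of Li et al. (2024): log-precision, polynomial-width, constant-depth Transformers compute all of non-uniform $\mathrm{TC}^0$ without CoT.

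**Proposition 3.7 (Role of the assumptions).**

- ***B1.*** *Theorem 3.6 is false without distractors.*
- ***B2.*** *Extending it to log precision at polynomial width would prove that logspace is not contained in non-uniform $\mathrm{TC}^0$.*
- ***B3.*** *Suppose that the input is exactly two disjoint directed paths, $s$ is one of the sources and $t$ is one of the sinks. A log-precision, polynomial-width, constant-depth Transformer decides whether $s$ reaches $t$ with no CoT.*

*Proof.* Ask whether a long path from the root contains a marked element. An explorer cannot answer with $O(1)$ queries. Without distractors one OR gate answers, which gives B1. With distractors the question is in logspace, which gives B2.

For B3, let $s'$ and $t'$ be the other source and sink. Add the edges $t\to s$ and $t'\to s'$. The result is a permutation $\pi$ of the vertex set $V$, with two cycles if $s$ reaches $t$ and one otherwise. Since
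$$\operatorname{inv}(\pi)\equiv |V|-\#\text{cycles}\pmod 2,$$
the answer is YES exactly when $|V|+\operatorname{inv}(\pi)$ is even. Counting inversions is in $\mathrm{TC}^0$. ∎

This use of the sign is known in finite model theory (Niemistö, 2007). The hard distribution in Appendix D.3 of Anonymous (2027) consists of two such paths. On that family, its conjectured logarithmic lower bound for log-precision models is therefore false.

## 4 Instance-Level Budgets

In this section all models are counting-free, $C$ and $\gamma$ come from Theorem 3.6, and legal instances have size at most $n^\gamma$.

### 4.1 Distance Is a Floor on Every Graph

**Corollary 4.1.** *Consider directed connectivity between the roots $s$ and $t$, with all instances of size at most $n^\gamma$ legal. Suppose that $M$ says YES with probability at most $\varepsilon$ on each NO instance. Then on every YES instance $x$ with $\mathrm{dist}(s,t)=d$,*
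$$\Pr[M\text{ says YES within }k\text{ tokens}]\le \varepsilon+2Ck/d+O(n^{-\gamma}).$$

*Proof.* For $i\in[d]$, delete all edges that go from directed distance $i-1$ to directed distance $i$ from $s$. Discard elements no longer connected to a root. This gives a NO instance $x_i$.

Each element's record changes for at most two values of $i$. A run of the explorer on $x$ with at most $Ck$ queries is therefore also its run on $x_i$, for all but $2Ck$ values of $i$. Average over $i$ and apply Theorem 3.6(ii). ∎

Thus the linear floor of CoT-Depth holds, in our setting, for argmax attention, positional attention and constant-precision softmax attention.

### 4.2 Depth–Witness Separation

A *witness* for $x$ is a sequence of queries that an explorer can make on $x$, such that every legal instance returning the same records has the same answer. Let $w(x)$ be the length of a shortest witness.

**Corollary 4.2 (Pointwise optimum).** *For every task, every legal $x$ and every sound $M$, we have $T_M(x)\ge w(x)/C$ with probability $1-O(n^{-\gamma})$. If legal instances have size $n^{o(1)}$, then for each $x$ some sound two-layer model answers all legal instances and has $T(x)\le w(x)+1$.*

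*Proof.* Fix the coins of the explorer from Theorem 3.6. By (iii) it is sound, so the queries it makes before answering form a witness. Now apply (i) and (ii).

For the upper bound, first make the queries of a shortest witness for $x$. Answer if the records are as expected, and otherwise query everything. Apply Theorem 3.5. ∎

**Corollary 4.3 (Serial depth does not determine the budget).** *For Boolean formula evaluation and $2^{d+1}\le n^\gamma$, some instance of serial depth $d$ forces every sound model to use at least $2^d/C$ tokens, with probability $1-O(n^{-\gamma})$.*

*Proof.* Take a complete binary tree of AND gates whose leaves are all true. Its short-circuit derivation has depth $d$. Every witness must query all $2^d$ leaves. ∎

By comparison, an all-true AND caterpillar of the same serial depth has only $2d+1$ elements to query. CoT-Depth states an upper bound of $d+O(\log n)$ at log precision. Its proof (Lemma B.4 there) lets a layer read the same layer's output at the previous position. Standard decoders lack this recurrence.

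### 4.3 The Best Budget That One Model Can Attain

Corollary 4.2 uses a different model for each instance. We now ask what a single model can do.

**Theorem 4.4 (Canonical budget).** *For every task on instances of size $n^{o(1)}$ and every distribution $\mu$ on its legal instances, there is a function $q^*(x)\ge1$ with the following properties.*

- ***(i) It is attained.*** *One sound two-layer hard-attention model has $T(x)\le q^*(x)+1$ on every presentation of every legal instance.*
- ***(ii) It is rarely beaten.*** *For every sound counting-free $M$ and every $a\ge1$,*
$$\Pr_{x\sim\mu,\ \text{presentation, seed}}\big[T_M(x)\le q^*(x)/a\big]\le 11C/a+O(n^{-\gamma}).$$

*The rate $1/a$ is optimal. Let $\ell\ge1$ be an integer with $2^\ell=n^{o(1)}$, and put $a=2^\ell/(8C)$. There are a task and a distribution on which every sound model is beaten by a factor $a$, with probability at least $1/(24Ca)$, by some sound two-layer model.*

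*Proof.* For a deterministic explorer $E$, let $q_E(x)$ be the larger of $1$ and the number of queries before it answers, or $\infty$ if it does not answer. Among sound explorers that always answer, choose $E^*$ to minimize $\mathbb E_\mu\ln q_E$. The minimum exists because repeated queries can be dropped and there are finitely many instances. Set $q^*=q_{E^*}$. Theorem 3.5 gives (i).

Let $E$ be any sound deterministic explorer and let $k\ge2$ be an integer. Give every $k$-th query to $E$ and the others to $E^*$, and stop when either answers. This explorer is sound and always answers. Its cost satisfies
$$q'\le\min\Big\{k\,q_E,\ \frac{k}{k-1}\,q^*\Big\}.$$
By minimality,
$$0\le\mathbb E\ln(q'/q^*)\le\frac1{k-1}-\Pr[q^*\ge ek\,q_E].$$
Taking $k=\lfloor a/e\rfloor$ gives $\Pr[q^*\ge a\,q_E]\le 11/a$ for $a\ge11$. For smaller positive $a$ this bound is trivial. The explorer of Theorem 3.6 is a mixture of sound deterministic ones. Applying the bound with $a/C$ in place of $a$ gives (ii).

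For optimality, take a complete binary tree of depth $\ell$ and hang a chain of $\ell$ elements from each leaf. In $x_0$ nothing is marked. In $x_j$, for $j\in[2^\ell]$, the end of chain $j$ is marked. The task is to say whether there is a mark, and $\mu$ is uniform on the marked instances.

Run a sound deterministic explorer on $x_0$. Its first $\ell2^{\ell-1}$ queries include at most half of the chain ends. For every other $j$ it sees the same records on $x_j$, and so cannot yet answer. By Theorem 3.6, each sound model therefore has an index $j$ for which $T(x_j)>\ell2^\ell/(2C)$ with probability at least $1/3$.

A rival that walks to the end of chain $j$ first uses $2\ell+2\le4\ell$ tokens on $x_j$. It wins by a factor $a$ with probability at least $2^{-\ell}/3=1/(24Ca)$. ∎

Any two budgets satisfying (i) and (ii) agree within a factor $a$ on all but an $O(1/a)+o(1)$ fraction of instances. The last example also shows why exceptions are needed. In general, no function of $x$ is both attained by one model and a lower bound for all models on all instances, even up to a constant factor.

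## 5 Conclusion

Amid distractors, a counting-free Transformer pays for each instance what a query algorithm pays. Witness size is the pointwise optimum for sound models. The explorer of least expected log-cost gives the best budget that one model can attain. Neither quantity refers to a rule system or an architecture.

The results are asymptotic. Our bounds on $C$ and $1/\gamma$ grow like a tower of exponentials in the circuit depth, and the instance occupies a small part of the prompt. We do not treat instances of size $\Theta(n)$, unbounded degree, or exact log-precision softmax attention.

## A Proof of Theorem 3.6 (Necessity)

### A.1 Normal Form and Constants

Fix the model's seed until Section A.6. Put $K=\lceil n^{0.1}\rceil$. In each $C_\tau$, replace every AND or OR gate by a constant-depth tree of such gates with fan-in at most $K$. Add an output gate that assembles the token from its $O(\log n)$ bits. Insert identity gates to make the circuit layered.

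After enlarging $c$ and $D$ to suitable integers, we have the following normal form.

- Each $C_\tau$ has at most $n^c$ gates, on levels $0,\dots,D$.
- Level $0$ consists of the prompt bits, and level $D$ of the output gate.
- A gate on level $j\ge1$ has at most $K$ children, all on level $j-1$.
- Every gate below level $D$ is Boolean, and is computed by a constant-depth AND–OR formula of size $2^{n^{o(1)}}$.

For the last item, write each arbitrary gate as a DNF and unfold the circuit.

Set $r=8c+16$, $s_0=1$, $k_0=0$, and
$$k_j=s_{j-1}(\Delta+1)^{k_{j-1}+1},\qquad s_j=4rk_j\qquad(1\le j\le D).$$
Finally, let
$$\gamma=\frac1{200k_D},\qquad N_0=\lfloor n^\gamma\rfloor,\qquad N=N_0^3.$$
For large $n$ we have $N\le n^{0.1}$ and $2k_D\le m$.

### A.2 Distractors Hide Small Structures

We use one external result. A $p$-random restriction leaves each variable free independently with probability $p$, and sets the others uniformly.

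**Theorem A.1 (Harsha et al., 2023, Theorem 1.1).** *Let an AND–OR formula have depth $d+1$ and size at most $S$. After a $p$-random restriction, its decision-tree depth is at least $i$ with probability at most $(p\lambda)^i$, where $\lambda=O\big(32^d(\tfrac{\log S}{d}+1)^d\big)$.*

For our gates we may take $1\le\lambda=n^{o(1)}$. Let $\mathrm{sens}(\xi)$ be the number of coordinates whose flip changes such a formula at a uniform input $\xi$. Free each coordinate with probability $p=1/(4\lambda)$, and fix the others as in $\xi$. Let $Z$ count the free sensitive coordinates.

The restricted formula has decision-tree depth at least $Z$, so $\Pr[Z\ge i]\le4^{-i}$. Hence $\mathbb E(1+p)^{\mathrm{sens}(\xi)}=\mathbb E\,2^Z\le2$. By Markov's inequality,
$$\Pr[\mathrm{sens}(\xi)\ge n^{0.2}]\le\exp(-n^{0.15}).\tag{1}$$

Let $X$ specify which cells are kept and the names of their elements. A name is *free* if it belongs to no root and no kept cell. We also use a named structure to denote its prompt string. For structures with disjoint names, union is the bitwise OR $\vee$ of these strings. The bitwise OR is defined even when names overlap.

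**Lemma A.2 (Hiding).** *With probability $1-o(1/n)$, the distractors $X$ have the following property. Let $|\tau|\le N$, let $\psi$ be a Boolean gate of $C_\tau$, let $Y$ be a structure on at most $N$ names, and let $P$ be a structure on $[m]$. If $P'$ is a copy of $P$ on uniformly random distinct free names, then*
$$\Pr_{P'}[\psi(X\vee Y\vee P')\ne\psi(X\vee Y)]\le n^{-1/2}.$$

*Proof.* Generate $X$ by first naming all cells and then tossing the coins that keep them. Once the names are fixed, every bit of $X\vee Y$ is a coin or a constant. So (1) applies to $\psi(X\vee Y)$ as a function of the coins.

There are $n^{O(N)}$ triples $(\tau,\psi,Y)$. Let $\mathcal B$ be the event that some triple has at least $n^{0.2}$ sensitive coins. A union bound gives $\Pr[\mathcal B]\le\exp(-n^{0.14})$.

By a Chernoff bound, except with exponentially small probability, every type $P$ has at least $n^{0.9}/3$ discarded cells. Fix such an $X$, and suppose that it violates the lemma for $(\tau,\psi,Y,P)$.

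Given $X$, each discarded cell of type $P$ has uniformly random distinct free names. The fraction of these cells whose coin is sensitive therefore has expectation above $n^{-1/2}$. So it is at least $n^{-1/2}/2$ with probability at least $n^{-1/2}/2$. In that case at least $n^{0.4}/6$ coins are sensitive, and $\mathcal B$ occurs. Such $X$ therefore have total probability at most $2n^{1/2}\Pr[\mathcal B]$. ∎

### A.3 Hits Are Scarce

Fix $X$ as in Lemma A.2. Call the elements of $[N]$ *slots*. A map $\nu$ gives the root slots $1,\dots,h$ their own names, and gives the other slots distinct, uniformly random free names. For a structure $G$ on $[N]$, write $\psi(G)$ for $\psi(X\vee\nu(G))$. The slots *of* a structure are those that occur in its facts.

**Definition A.3 (Hits, runs and histories).** Let $R$ be a structure on $[N]$. Let $A\subseteq[N]$ contain the roots and the slots of $R$.

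A *$k$-hit* of a Boolean gate $\psi$ over $(R,A)$ is a pair $(F,P)$ of structures on $[N]$, each with at most $k$ facts, such that:

- $R\cup F$ is a structure;
- the slots of $P$ avoid both $A$ and the slots of $F$;
- $\psi(R\cup F\cup P)\ne\psi(R\cup F)$.

A *run* of a level-$j$ gate over $(R,A)$ is a sequence of $k_j$-hits of its children, where children may repeat. After each hit, the slots of $F$ and $P$ are added to $A$ for the hits that follow. The structure $R$ stays fixed. A run of length at most $r$ involves at most $s_j$ slots.

A *level-$j$ history* consists of a token string $\tau$ with $|\tau|\le N$, structures $R_1\subseteq\dots\subseteq R_b$, and $b$ runs of length $r$. The $i$-th run belongs to a level-$j$ gate of $C_{\tau_i}$, for some prefix $\tau_i$ of $\tau$. It is over $(R_i,A_i)$, where $A_i$ also contains all slots of earlier runs.

**Lemma A.4 (Scarcity).** *With probability $1-O(n^{-2})$ over $\nu$, every history satisfies $b\le|\tau|+|R_b|$, where $|R_b|$ is the number of facts in $R_b$.*

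*Proof.* A *candidate* specifies $\tau$, the prefixes, the $R_i$, the gates, the children and the pairs $(F,P)$. It must meet every condition in the definition of a history, except possibly the inequalities between gate values. The sets $A_i$ need not be specified, since they can be taken minimal. The set of candidates does not depend on $\nu$.

*Probability of one candidate.* Take its $rb$ inequalities in order. The slots of the current $P$ do not occur in the current $R\cup F$, nor in any earlier inequality. Condition on the names of all other slots. This determines all earlier inequalities, and it determines $Y=\nu(R\cup F)$.

The names of $P$ are now uniform among tuples of distinct free names that avoid at most $N$ given names. These tuples make up at least half of all tuples of distinct free names. Pad $P$ to $m$ elements with isolated ones. By Lemma A.2, the current inequality has conditional probability at most $2n^{-1/2}$. So the candidate is a history with probability at most $(2n^{-1/2})^{rb}$.

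*Number of candidates.* Fix $j$, $t=|\tau|$, $y=|R_b|$ and $b>t+y$.

- There are at most $n^{ct}\le n^{cb}$ strings $\tau$.
- List the facts of $R_b$ so that every $R_i$ is a prefix of the list. There are at most $(|\Sigma|N^2)^y\le n^b$ lists.
- For each run there are at most $(N+1)(|\Sigma|N+1)\le n$ choices of $|\tau_i|$ and $|R_i|$, and at most $n^c$ gates.
- For each hit there are at most $K(|\Sigma|N^2+1)^{2k_D}\le n^{1/5}$ choices of the child and of $(F,P)$.

The expected number of histories with these parameters is therefore at most
$$\Big(n^{2c+2}\,(2n^{-3/10})^{r}\Big)^b\le\big(n^{2c+2-r/4}\big)^b=n^{-2b}.$$
Summing over $j$, over $t,y<b$ and over $b\ge1$ gives $O(n^{-2})$. ∎

Call $(X,\nu)$ *good* if it satisfies the conclusions of Lemmas A.2 and A.4.

### A.4 Gates Without Hits Are Local

Let $G[S,\rho]$ be the union of the records of all slots within undirected distance $\rho$ of $S$ in $G$. There are at most $|S|(\Delta+1)^\rho$ such slots, so $G[S,\rho]$ has at most $|S|(\Delta+1)^{\rho+1}$ facts. Shortest paths from $S$ to these slots lie inside $G[S,\rho]$. Hence
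$$G[S,\rho]\subseteq H\subseteq G\quad\Longrightarrow\quad H[S,\rho]=G[S,\rho].\tag{2}$$

Fix a structure $G$ on $[N]$. For $Q\subseteq[N]$, let $\mathcal G(Q)$ be the set of structures on $[N]$ that have the same records as $G$ on $Q$. A gate is *$(s,\rho)$-local given $Q$* if there is a set $S$ of at most $s$ slots such that its value at $G'\in\mathcal G(Q)$ is a function of $G'[S,\rho]$.

**Lemma A.5 (Locality).** *Let $\psi$ be a Boolean gate that is $(s,\rho)$-local given $Q$. Put $k=s(\Delta+1)^{\rho+1}$ and $R=G[Q,0]$. Let $A$ contain the roots, $Q$ and the slots of $R$. If $\psi$ has no $k$-hit over $(R,A)$, then*
$$\psi(G')=\psi(G'[A,k])\qquad\text{for all }G'\in\mathcal G(Q).$$

*Proof.* Let $S$ witness locality. For $G'\in\mathcal G(Q)$, the structure $G'[S,\rho]$ has at most $k$ facts. Let $F(G')$ be the union of its connected components that contain a slot of $A$. Let $P$ be the union of the other components.

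The structure $R\cup F(G')\cup P$ lies in $\mathcal G(Q)$. By (2), it has the same $\rho$-ball around $S$ as $G'$. Since $(F(G'),P)$ is not a hit,
$$\psi(G')=\psi(R\cup F(G')\cup P)=\psi(R\cup F(G')).\tag{3}$$

Let $G''=G'[A,k]$. It lies in $\mathcal G(Q)$ because $Q\subseteq A$. By (3), it suffices to show that $F(G'')=F(G')$.

Since $G''\subseteq G'$, we have $G''[S,\rho]\subseteq G'[S,\rho]$, and so $F(G'')\subseteq F(G')$.

Conversely, each component of $F(G')$ meets $A$ and has at most $k$ facts. Hence $F(G')\subseteq G''$. Each fact of $F(G')$ has an endpoint joined to $S$ by a path of length at most $\rho$. That path lies in the same component of $G'[S,\rho]$, and therefore in $G''$. Thus $F(G')\subseteq G''[S,\rho]$. Its components meet $A$, so $F(G')\subseteq F(G'')$. ∎

### A.5 A Decision Tree for the Whole Chain of Thought

**Lemma A.6 (Decision tree).** *Let $(X,\nu)$ be good. There is a deterministic algorithm that asks for the records of arbitrary slots and has the following property. For every structure $G$ on $[N]$ and every $1\le t\le N$, it computes the model's first $t$ tokens on $X\vee\nu(G)$ after at most $Ct$ requests.*

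*Proof.* The algorithm keeps sets $A_j$ and $Q_j$ for $1\le j\le D$. They start empty and persist from token to token. Put $Q_0=\varnothing$. To find the token that follows $\tau$, it performs these steps for $j=1,\dots,D$.

1. Let $R=G[Q_{j-1},0]$. Add the roots, $Q_{j-1}$ and the slots of $R$ to $A_j$.
2. While some level-$j$ gate of $C_\tau$ has a run of length $r$ over $(R,A_j)$, add the slots of one such run to $A_j$.
3. Request the records of all slots within distance $k_j$ of $A_j$. Let $Q_j$ be the set of these slots.

Step 2 needs no requests, because hits range over hypothetical structures $F$ and $P$. It terminates because each run adds a new slot.

*Correctness.* We claim that after step 3, every level-$j$ gate of $C_\tau$ is $(s_j,k_j)$-local given $Q_j$. For $j=0$ this holds because a prompt bit depends on the record of at most one slot.

For $j\ge1$, let $g$ be a level-$j$ gate, and take a maximal run of $g$ over $(R,A_j)$. By step 2 its length is less than $r$, so its set $S$ of slots has size at most $s_j$. By maximality, no child of $g$ has a $k_j$-hit over $(R,A_j\cup S)$.

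Apply Lemma A.5 to each child. On $\mathcal G(Q_{j-1})$, every child, and hence $g$, is a function of
$$G'[A_j\cup S,k_j]=G'[A_j,k_j]\cup G'[S,k_j].$$
On $\mathcal G(Q_j)\subseteq\mathcal G(Q_{j-1})$, the first part of this union is constant by step 3. This proves the claim.

In particular, the output gate is $(s_D,k_D)$-local given $Q_D$. The algorithm knows $\mathcal G(Q_D)$, so it can find a set $S$ witnessing this. It requests the records within distance $k_D$ of $S$ and obtains the token. These last requests, at most $s_D(\Delta+1)^{k_D}$ per token, are not added to any $A_j$ or $Q_j$.

*Cost.* All the sets only grow. Hence the runs chosen at level $j$ while computing the first $t$ tokens form a history. Its token string has length at most $t$, and its last structure has at most $\Delta|Q_{j-1}|$ facts. By Lemma A.4, there are at most $t+\Delta|Q_{j-1}|$ such runs. Therefore
$$|Q_j|\le(\Delta+1)^{k_j}\Big(h+(\Delta+1)|Q_{j-1}|+s_j\big(t+\Delta|Q_{j-1}|\big)\Big).$$
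Induction on $j$ gives $|Q_j|=O(t)$ for every $j\le D$, with constants depending only on $c,D,\Sigma,h$. Adding the requests for the output gates gives at most $Ct$ in total. ∎

### A.6 From the Decision Tree to an Explorer

A random presentation of $x$ can be generated in two stages. First draw $(X,\nu)$. Then embed $x$ in $[N]$ by a uniformly random injection $\iota$ that fixes the roots.

The explorer draws a seed, and then draws $(X,\nu)$ conditioned on being good for that seed. This conditioning changes the distribution by $o(1/n)$. It runs the algorithm of Lemma A.6 for up to $N_0$ tokens, and constructs $\iota$ as it goes. Call a slot *touched* if it holds a discovered element or has been declared empty. At the start, only the root slots are touched.

- If the algorithm requests a slot holding a discovered element, the explorer queries that element. It places any newly discovered elements in distinct, uniformly random untouched slots, and returns the record.
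- If the algorithm requests any other slot, the explorer declares it empty and returns the empty record.

If the model has not stopped after $N_0$ tokens, the explorer queries the rest of $x$ and places it in the same way. It then runs the model directly. It never queries an element twice.

*Cost.* For $t\le N_0$, the bound is Lemma A.6. For $t>N_0$, the total number of queries is at most $|x|\le N_0<t$. This proves (i).

*No new errors.* At most $(C+1)N_0<N$ slots are ever needed. The partial placement therefore always extends to an injection of all of $x$ that avoids the slots declared empty. Lemma A.6 is exact for every structure on $[N]$, so the tokens written are the model's tokens on the resulting presentation. This proves (iii).

*Fidelity.* Compare this process with running the algorithm under a uniform $\iota$. Given the responses so far, the undiscovered elements are uniformly placed among the untouched slots. So the two processes can be coupled to agree until the algorithm requests an untouched slot that holds an undiscovered element.

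Each request does so with conditional probability at most $N_0/(N-(C+1)N_0)$, and there are at most $CN_0$ requests. Since $N=N_0^3$, the coupling fails with probability $O(1/N_0)=O(n^{-\gamma})$. This proves (ii) and completes the proof of Theorem 3.6. ∎
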